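\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Wt}{\mathcal{W}_2}
\allowdisplaybreaks

\title{\bf DIGing--SGLD over Time--Varying Networks:\\ A Short Convergence Proof by a Single Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DIGing-SGLD combines Langevin sampling with gradient tracking, so that agents on a changing communication graph can sample from a common strongly log-concave target. Bajwa, G\"urb\"uzbalaban, Kutbay, Zhu and Zulqarnain proved that its iterates approach the target geometrically in the $2$-Wasserstein distance, up to an error $\mathcal O(\sqrt\eta)$ in the stepsize $\eta$. We give a short proof of their result, with the same constants and on the whole of their parameter range. We couple the network average directly to the stationary Langevin diffusion. Under this coupling, network disagreement and time discretization are errors of the same kind, and one elementary inequality controls both. The resulting estimate proves stability as well as accuracy. It also removes the number of agents from the stepsize condition and lowers the dependence of the leading error term on the condition number $\kappa$ from $\kappa^{5/2}$ to $\kappa^{1/2}$.
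\end{abstract}

\section{Introduction}

Let $\pi(x)\propto e^{-f(x)}$ be a probability density on $\R^d$ from which samples are required. In Bayesian learning $\pi$ is a posterior, and when the data are divided among $N$ agents its potential splits as
\begin{equation}
f(x)=\sum_{i=1}^N f_i(x),
\end{equation}
with $f_i$ known only to agent $i$. A decentralized sampler must approximate $\pi$ using noisy local gradients and messages between neighbors, over links that may change at every iteration.

Bajwa et al.~\cite{BGKZZ} proposed DIGing-SGLD for this task. It adds Langevin noise to the gradient-tracking method DIGing of Nedi\'c, Olshevsky and Shi~\cite{NOS}. Their main result \cite[Theorems~3.4 and~3.5]{BGKZZ} bounds the Wasserstein distance from $\pi$ explicitly, both for the network average and for the agents. This paper gives a simpler proof of that result.

\subsection{Relation to Prior Work}

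The proof in \cite{BGKZZ}, the only one we know of, uses fourteen lemmas and has three stages. The first establishes stability. It follows the small-gain scheme of \cite{NOS} around four sequences in exponentially weighted norms. To close the loop, it inverts the maps $\nabla f_i$ so as to express the noise as a change of evaluation points, and proves a stochastic version of the inexact gradient descent lemma of \cite{NOS}. The second stage compares the network average with a centralized unadjusted Langevin algorithm (ULA), as in \cite{GGHZ}. The third imports the convergence theorem for ULA from \cite{DK19}. Each stage rests on its own contraction estimate.

Several of our ingredients are known. Synchronous coupling with a stationary diffusion is the method of \cite{DK19,DM19}, and it was applied to averages of local chains in federated sampling in \cite{Deng,PDM}. In decentralized optimization, one-step bounds that weight the squared consensus error by $\eta L$, where $L$ is the smoothness constant, are standard; see \cite[Lemma~8]{Kol} and \cite[Lemma~5]{Alg}. They use function values and measure the distance to the minimizer. Our Lemma~\ref{lem:step} is a counterpart in which the reference point is arbitrary, so that it can move with the diffusion. Alghunaim~\cite{Alg} also gives a Lyapunov analysis of stochastic gradient tracking on time-varying graphs, but does not treat sampling. Our consensus estimates are the usual geometric sums, as in \cite{BGKZZ,NOS}, and our last step is an unweighted two-term form of their small-gain argument. The time reversal in Lemma~\ref{lem:diff} is the forward--backward idea of Lyons and Zheng~\cite{LZ}.

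For centralized ULA, an error proportional to $\sqrt\kappa$ was obtained in \cite{DMM}, and by a coupling argument in \cite{DK26}. See \cite{PW} for a bias bound that is linear in the stepsize. We claim no new result in the centralized case.

\subsection{Our Contributions}

We replace the three contraction estimates by one. The agents evaluate gradients at points that deviate from the network average. During one step, the diffusion evaluates gradients at points that deviate from its position at the start of the step. A consequence of co-coercivity (Lemma~\ref{lem:step}), averaged over agents and over time, handles both deviations and bounds the distance to the diffusion by the consensus error (Lemma~\ref{lem:avg}). Since the diffusion is stationary, the same bound also controls the increments of the iterates, which is all that stability requires.

The proof therefore needs no auxiliary ULA chain or theorem about it, no inversion of gradients, no separate analysis of inexact gradient descent, and no free parameters. It gives a sharper statement, Theorem~\ref{thm:main}. The result of \cite{BGKZZ}, restated as Theorem~\ref{thm:source}, follows by comparing constants term by term.

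\subsection{Notation}

For $v=(v_1,\dots,v_N)\in\R^{Nd}$, let $\bar v:=\frac1N\sum_i v_i$ and $\tilde v:=(v_i-\bar v)_{i=1}^N$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_{L_2}:=(\E\|X\|^2)^{1/2}$. For random $v\in\R^{Nd}$ we use the per-agent norm
\[
|v|:=N^{-1/2}\|v\|_{L_2},\qquad\text{so that}\qquad |v|^2=\|\bar v\|_{L_2}^2+|\tilde v|^2 .
\]
Let $1_N$ be the all-ones vector and $J:=\frac1N1_N1_N^\top$. The class $\mathcal S_{\mu,L}$ consists of the differentiable functions $g:\R^d\to\R$ such that, for all $u,v$,
\[
\tfrac\mu2\|u-v\|^2\le g(u)-g(v)-\langle\nabla g(v),u-v\rangle\le\tfrac L2\|u-v\|^2 .
\]
The distance $\Wt(\nu,\nu')$ is the infimum of $\|X-X'\|_{L_2}$ over couplings of $X\sim\nu$ and $X'\sim\nu'$. Finally, $\mathsf H_k(r,q):=\sum_{j=0}^{k-1}r^{k-1-j}q^j$. Empty sums and maxima are zero.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

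We rely on two textbook facts. The first is co-coercivity \cite[Theorem~2.1.5]{Nes}: if $h\in\mathcal S_{0,\ell}$ with $\ell\ge0$, then
\begin{equation}\label{eq:coco}
\|\nabla h(u)-\nabla h(v)\|^2\le \ell\,\langle\nabla h(u)-\nabla h(v),u-v\rangle\qquad(u,v\in\R^d).
\end{equation}
The second concerns the Langevin diffusion, which we run at speed $1/N$:
\begin{equation}\label{eq:sde}
dZ_t=-\tfrac1N\nabla f(Z_t)\,dt+\sqrt{2/N}\,dV_t,\qquad Z_0\sim\pi .
\end{equation}
Here $V$ is a standard Brownian motion independent of $Z_0$. If $f$ is strongly convex with Lipschitz gradient, then \eqref{eq:sde} has a unique strong solution, which is stationary and reversible (see, e.g., \cite[Chapters~3--4]{Pav}). Reversibility means that $(Z_{u-t})_{0\le t\le u}$ and $(Z_t)_{0\le t\le u}$ have the same law for every $u>0$.

At iteration $k$ the agents communicate through a deterministic matrix $W^{(k)}\in\R^{N\times N}$ whose off-diagonal entries vanish outside the current edge set. The problem is to bound the $\Wt$ distance between $\pi$ and the laws of their iterates.

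\section{DIGing-SGLD for Time-Varying Networks}

Agent $i$ stores an iterate $x_i^{(k)}$ and a gradient tracker $y_i^{(k)}$. Its oracle returns $g_i^{(k)}=\nabla f_i(x_i^{(k)})+\xi_i^{(k+1)}$. In stacked form, DIGing-SGLD with stepsize $\eta>0$ starts from $y^{(0)}=g^{(0)}$ and iterates
\begin{align}
x^{(k+1)}&=(W^{(k)}\otimes I_d)\,x^{(k)}-\eta y^{(k)}+\sqrt{2\eta}\,w^{(k+1)},\label{eq:x}\\
y^{(k+1)}&=(W^{(k)}\otimes I_d)\,y^{(k)}+g^{(k+1)}-g^{(k)}.\label{eq:y}
\end{align}
The following assumptions hold throughout. They are those of \cite{BGKZZ}, except that we do not need $W^{(k)}$ to be symmetric.

\begin{assumption}\label{as:noise}
We have $\|x^{(0)}\|_{L_2}<\infty$. Let $\mathcal H_k$ be the $\sigma$-algebra generated by $x^{(0)}$, by $w^{(1)},\dots,w^{(k)}$, and by the randomness of the oracle calls $g^{(0)},\dots,g^{(k-1)}$. Let $\mathcal G_k$ be generated by $\mathcal H_k$ and the randomness of the call $g^{(k)}$. Given $\mathcal H_k$, the errors $\xi_1^{(k+1)},\dots,\xi_N^{(k+1)}$ are independent and centered, with $\E[\|\xi_i^{(k+1)}\|^2\mid\mathcal H_k]\le\sigma^2$. Given $\mathcal G_k$, the vector $w^{(k+1)}$ is $\mathcal N(0,I_{Nd})$.
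\end{assumption}

\begin{assumption}\label{as:W}
Each $W^{(k)}$ is nonnegative and doubly stochastic, and for some integer $B\ge1$,
\[
\delta:=\sup_{k\ge0}\big\|W^{(k+B-1)}\cdots W^{(k)}-J\big\|\in(0,1).
\]
\end{assumption}

\begin{assumption}\label{as:f}
Each $f_i$ belongs to $\mathcal S_{\mu,L}$, where $0<\mu\le L$.
\end{assumption}

Let $x_*$ be the minimizer of $f$. Since the gradients are Lipschitz, induction shows that all iterates are square integrable.

\subsection{Main Results}

Put $\kappa:=L/\mu$, $\rho:=1-\eta\mu$ and $c:=1+\sqrt{2\kappa}$. The network enters through the sums
\begin{equation}\label{eq:tau}
\tau_m:=\sum_{j\ge0}\delta^{m\lfloor j/B\rfloor}=\frac{B}{1-\delta^m}\le\frac{\delta^{-m}}{1-\delta^{m/B}},\qquad m=1,2,
\end{equation}
where the inequality follows from $\lfloor j/B\rfloor\ge j/B-1$. We denote the consensus errors by $a_k:=|\tilde x^{(k)}|$ and $b_k:=|\tilde y^{(k)}|$, and set
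\[
\Delta:=\|\bar x^{(0)}-x_*\|_{L_2}+\sqrt{\frac d{\mu N}},\qquad
s:=\sqrt{\frac{\eta(2Ld+\sigma^2)}{\mu N}}.
\]

\begin{theorem}\label{thm:main}
Suppose that $\theta:=2c\eta L\tau_1^2<1$, and define
\[
D_0:=\frac{b_0+2\tau_1\sigma+2L\tau_1\big(\Delta+\frac32s\big)+2cL\tau_1\big(a_0+\sqrt{2\eta d\tau_2}\big)}{1-\theta},
\qquad R:=\eta\tau_1D_0+\sqrt{2\eta d\tau_2}.
\]
Then, for every $k\ge0$,
\begin{align}
a_k&\le T_k:=\delta^{k/B-1}a_0+R,\label{eq:T}\\
\Wt\big(\Law(\bar x^{(k)}),\pi\big)&\le U_k:=\rho^k\Delta+s+\sqrt{2\kappa}\,R+\frac{a_0}{\delta}\sqrt{2\eta L\,\mathsf H_k(\rho,\delta^{2/B})},\label{eq:U}\\
\frac1N\sum_{i=1}^N\Wt\big(\Law(x_i^{(k)}),\pi\big)&\le U_k+T_k.\label{eq:UT}
\end{align}
\end{theorem}

We next recall the constants of \cite{BGKZZ}, which play no part in the proof of Theorem~\ref{thm:main}. Given $\alpha,\beta>0$ and $\lambda\in(\delta^{1/B},1)$, let $\chi:=\sqrt{\kappa(1+\alpha)/\alpha+\beta}$ and $\Lambda:=\lambda^B/(\lambda^B-\delta)$. Let $\gamma:=\gamma_1\gamma_2\gamma_3\gamma_4$, where
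\[
\gamma_1:=\frac{\lambda(1-\lambda^B)}{(\lambda^B-\delta)(1-\lambda)},\qquad
\gamma_2:=L\Big(1+\frac1\lambda\Big),\qquad
\gamma_3:=1+\frac{N\chi}\lambda,\qquad
\gamma_4:=\frac{\eta\gamma_1}\lambda .
\]
Writing $\omega_i$ for the sum $\tilde\omega_i+\hat\omega_i$ in \cite{BGKZZ}, set
\begin{align*}
\omega_1&:=\Lambda\Big(\sum_{t=0}^{B-1}\lambda^{-t}\|\tilde y^{(t)}\|_{L_2}+2B\sigma\sqrt N\Big),\qquad
\omega_4:=\Lambda\Big(\sum_{t=0}^{B-1}\lambda^{-t}\|\tilde x^{(t)}\|_{L_2}+B\sqrt{2\eta Nd}\Big),\\
\omega_3&:=\sqrt N\,\|\bar x^{(0)}-x_*\|_{L_2}+\frac{\sqrt N\chi}{\lambda\mu}\Big(\sigma+\sqrt{2d/\eta}\Big),\\
D&:=\bigg[2\Big(\frac{\omega_1+\gamma_1\gamma_2\omega_3+\gamma_1\gamma_2\gamma_3\omega_4}{1-\gamma}\Big)^2
+4L^2\Big(\frac{\gamma_3\gamma_4\omega_1+\omega_3+\gamma_3\omega_4}{1-\gamma}\Big)^2+4\sigma^2\bigg]^{1/2}.
\end{align*}
We abbreviate four recurring expressions:
\[
\mu':=\mu\Big(1-\frac{\eta L}2\Big),\quad
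M:=\eta+\frac{(1+\eta L)^2}{\mu'},\quad
P:=\frac{D\eta\,\delta^{-1}}{\sqrt N(1-\delta^{1/B})},\quad
Q:=\frac{\sqrt{2d\eta}\,\delta^{-1}}{\sqrt{1-\delta^{2/B}}}.
\]

\begin{theorem}[{\cite[Theorems~3.4 and~3.5]{BGKZZ}}]\label{thm:source}
Suppose that $\sqrt{1-\frac{\eta\mu\beta}{\beta+1}}\le\lambda$, $\eta\le\frac1{(1+\alpha)L}$ and $\gamma<1$. Then, for every $k\ge0$,
\[
\Wt\big(\Law(\bar x^{(k)}),\pi\big)\le E_1+E_2,\qquad
\frac1N\sum_{i=1}^N\Wt\big(\Law(x_i^{(k)}),\pi\big)\le E_1+E_2+E_3,
\]
where
\begin{align*}
E_1&:=\rho^k\Big(\|\bar x^{(0)}-x_*\|_{L_2}+\sqrt{\tfrac{2d}{\mu N}}\Big)+1.65\,\kappa\sqrt{\tfrac{\eta d}N},\\
E_2&:=L\sqrt{\tfrac{3M}{\mu'}}\sqrt{P^2+Q^2}+\sigma\sqrt{\tfrac\eta{\mu'N}}
+\frac{|x^{(0)}|}{\delta}\sqrt{3\eta L^2M\,\mathsf H_k(1-\eta\mu',\delta^{2/B})},\\
E_3&:=\sqrt3\,\big(\delta^{k/B-1}|x^{(0)}|+P+Q\big).
\end{align*}
\end{theorem}

\begin{remark}[Comparison of the two bounds]
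Section~\ref{sec:complete} shows that $\gamma<1$ forces $2(1+N\sqrt\kappa)\eta L\tau_1^2<1$. The condition $\theta<1$ has no factor $N$. As $\eta\to0$, the constant $D_0$ stays bounded, so
\[
\lim_{k\to\infty}(U_k+T_k)=s+c\sqrt{2\eta d\tau_2}+\mathcal O(\eta).
\]
Apart from the gradient noise, the leading term is of order $\sqrt{\kappa\tau_1d\eta}$. In contrast, the term $\sqrt{2d/\eta}$ in $\omega_3$ makes $E_2\ge\kappa^{5/2}\tau_1^2\sqrt{d\eta}$.
\end{remark}

\begin{remark}[Individual agents and iteration complexity]
Since $\|\tilde x_i^{(k)}\|_{L_2}\le\sqrt N a_k$, the law of every agent's iterate is within $U_k+\sqrt N\,T_k$ of $\pi$. For fixed problem and network parameters and small $\eta$, we have $\mathsf H_k(\rho,\delta^{2/B})\le\rho^k/(\rho-\delta^{2/B})$, so this bound is $\mathcal O(\rho^{k/2}+\sqrt\eta)$. A stepsize of order $\epsilon^2$ thus gives accuracy $\epsilon$ in $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ iterations, as in \cite{BGKZZ}.
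\end{remark}

\subsection{Proofs of the Main Results}

We first bound the distance from the network average to the diffusion in terms of the consensus errors. We then bound the consensus errors and combine the two estimates. The four lemmas are proved in Appendix~\ref{app}.

\subsubsection{$L_2$ distance between $\bar x^{(k)}$ and the stationary diffusion}

We drive \eqref{eq:sde} with the noise of the algorithm. Set $V_0=0$ and $V_{(k+1)\eta}-V_{k\eta}=\sqrt{N\eta}\,\bar w^{(k+1)}$, and interpolate by Brownian bridges. The bridges and $Z_0\sim\pi$ are taken independent of one another and of the algorithm. Then $V$ is a standard Brownian motion and $Z_t\sim\pi$ for all $t$. Define
\[
p_k:=\bar x^{(k)}-Z_{k\eta},\qquad e_k:=\|p_k\|_{L_2}\ \ge\ \Wt\big(\Law(\bar x^{(k)}),\pi\big).
\]

\begin{lemma}\label{lem:diff}
We have $e_0\le\Delta$, and $\E\|Z_{t+u}-Z_t\|^2\le 2du/N$ for all $t,u\ge0$.
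\end{lemma}

Averaging \eqref{eq:y} over the agents gives $\bar y^{(k)}=\bar g^{(k)}$ for all $k$. Hence $\bar x^{(k+1)}=\bar x^{(k)}-\eta\bar g^{(k)}+\sqrt{2\eta}\,\bar w^{(k+1)}$. When we subtract the increment of $Z$, the Gaussian terms cancel and
\begin{equation}\label{eq:p}
p_{k+1}=\Av\Big[p_k-\eta\big(\nabla f_i(x_i^{(k)})-\nabla f_i(Z_t)\big)\Big]-\eta\bar\xi^{(k+1)},
\end{equation}
where $\Av$ is the uniform average over $i\in\{1,\dots,N\}$ and $t\in[k\eta,(k+1)\eta]$. The two evaluation points differ by
\begin{equation}\label{eq:r}
x_i^{(k)}-Z_t=p_k+r_{i,t},\qquad r_{i,t}:=\tilde x_i^{(k)}-(Z_t-Z_{k\eta}).
\end{equation}
If $r_{i,t}$ were zero, the bracket in \eqref{eq:p} would have norm at most $\rho\|p_k\|$, by the usual contraction of a gradient step. Disagreement and discretization enter only through this offset, and the next lemma bounds its effect.

\begin{lemma}\label{lem:step}
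Let $g\in\mathcal S_{\mu,L}$ and $\eta L\le1$. If $u,v,p,r\in\R^d$ satisfy $u-v=p+r$, then
\[
\big\|p-\eta\big(\nabla g(u)-\nabla g(v)\big)\big\|^2\le\|\rho p-\eta\mu r\|^2+\eta L\|r\|^2 .
\]
\end{lemma}

Applying it inside \eqref{eq:p} gives our main estimate.

\begin{lemma}\label{lem:avg}
If $\eta L\le1$, then for every $k\ge0$,
\begin{equation}\label{eq:e}
e_k\le\rho^k\Delta+s+\Big(2\eta L\sum_{j<k}\rho^{k-1-j}a_j^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\subsubsection{$L_2$ bounds on the consensus errors}

The next bounds come from unrolling \eqref{eq:x} and \eqref{eq:y}. They do not use convexity.

\begin{lemma}\label{lem:cons}
For every $k\ge0$,
\begin{align}
a_k&\le\delta^{\lfloor k/B\rfloor}a_0+\sqrt{2\eta d\tau_2}+\eta\tau_1\max_{j<k}b_j,\label{eq:a}\\
b_k&\le b_0+2\tau_1\sigma+L\tau_1\max_{j<k}|x^{(j+1)}-x^{(j)}|.\label{eq:b}
\end{align}
\end{lemma}

\subsubsection{Completing the Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:source}}\label{sec:complete}

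\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $c>2$ and $\tau_1\ge1$, the condition $\theta<1$ gives $\eta L<1/4$. Fix $K$, and let $A:=\max_{k\le K}a_k$ and $Y:=\max_{k\le K}b_k$. Both are finite. By \eqref{eq:e} and $\sum_{j\ge0}\rho^j=1/(\eta\mu)$,
\[
|x^{(k)}-1_N\otimes Z_{k\eta}|\le a_k+e_k\le\Delta+s+cA\qquad(k\le K).
\]
By Lemma~\ref{lem:diff}, $\|Z_{(j+1)\eta}-Z_{j\eta}\|_{L_2}\le\sqrt{2\eta d/N}\le s$. The triangle inequality then gives $|x^{(j+1)}-x^{(j)}|\le2\Delta+3s+2cA$ for $j<K$, so Lemma~\ref{lem:cons} yields
\[
Y\le b_0+2\tau_1\sigma+2L\tau_1\big(\Delta+\tfrac32s+cA\big),\qquad
A\le a_0+\sqrt{2\eta d\tau_2}+\eta\tau_1Y .
\]
Substituting the second inequality into the first gives $Y\le(1-\theta)D_0+\theta Y$, that is, $Y\le D_0$. As $K$ is arbitrary, \eqref{eq:a} now gives \eqref{eq:T}. Inserting \eqref{eq:T} into \eqref{eq:e} and applying Minkowski's inequality to the sum gives $e_k\le U_k$, which proves \eqref{eq:U}. Finally, $\Wt(\Law(x_i^{(k)}),\pi)\le e_k+\|\tilde x_i^{(k)}\|_{L_2}$, and the average over $i$ of the last term is at most $a_k$. This proves \eqref{eq:UT}.
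\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
We check that $\gamma<1$ alone implies $\theta<1$, $U_k\le E_1+E_2$ and $T_k\le E_3$.

\emph{The stepsize.} We have $N\ge2$ because $\delta>0$. Also $\chi\ge\sqrt\kappa$ and $B\Lambda\ge\tau_1$. Hence
\[
\gamma_1=\frac{\lambda+\dots+\lambda^B}{\lambda^B-\delta}\ge B\Lambda\ge\tau_1,\qquad
\gamma_2\ge2L,\qquad\gamma_3\ge1+N\sqrt\kappa\ge c,\qquad\gamma_4\ge\eta\tau_1 .
\]
Thus $\theta\le\gamma<1$. Theorem~\ref{thm:main} applies, and $\eta\mu\le\eta L<1/4$.

\emph{The constant $D$.} Keeping only $t=0$ in the sums and using $\sqrt{\tau_2}\le\tau_1$, we get
\[
\omega_1\ge\sqrt N(b_0+2\tau_1\sigma),\qquad\omega_4\ge\sqrt N\big(a_0+\sqrt{2\eta d\tau_2}\big).
\]
The bound on $\eta$ gives $\sqrt N s\le\sqrt{d/\mu}+\sigma/(2\mu)$ and $\mu^{-1}\sqrt{2d/\eta}\ge\sqrt{8d/\mu}\ge\frac52\sqrt{d/\mu}$. It follows that $\omega_3\ge\sqrt N(\Delta+\frac32s)$. Therefore
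\[
\sqrt N D_0\le\frac{\omega_1+\gamma_1\gamma_2\omega_3+\gamma_1\gamma_2\gamma_3\omega_4}{1-\gamma}\le\frac D{\sqrt2},
\]
and \eqref{eq:tau} gives $R\le P/\sqrt2+Q\le\sqrt{3/2}\,\sqrt{P^2+Q^2}$.

\emph{The error terms.} Since $a_0\le|x^{(0)}|$ and $R\le P+Q$, we have $T_k\le E_3$. Using $\kappa\ge1$, $0<\mu'\le\mu$ and $M\ge1/\mu$, we also have
\begin{gather*}
\rho^k\Delta+s\le\rho^k\Delta+\sqrt{\tfrac{2\kappa\eta d}N}+\sigma\sqrt{\tfrac\eta{\mu N}}\le E_1+\sigma\sqrt{\tfrac\eta{\mu'N}},\\
\sqrt{2\kappa}\,R\le\sqrt{3\kappa}\sqrt{P^2+Q^2}\le L\sqrt{\tfrac{3M}{\mu'}}\sqrt{P^2+Q^2},\\
2\eta L\,\mathsf H_k(\rho,\delta^{2/B})\le3\eta L^2M\,\mathsf H_k(1-\eta\mu',\delta^{2/B}).
\end{gather*}
Together these give $U_k\le E_1+E_2$.
\end{proof}

\section{Conclusion}

The Wasserstein guarantees for DIGing-SGLD follow from one comparison with the stationary Langevin diffusion and two standard consensus estimates. The comparison, Lemma~\ref{lem:avg}, uses the algorithm only through the recursion for the network average. Other decentralized samplers with the same average recursion, such as DE-SGLD~\cite{GGHZ}, can therefore be analyzed by bounding their consensus error alone.

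\appendix
\section{Proofs of Technical Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:diff}}

Strong convexity and integration by parts give
\[
N\mu\,\E\|Z_0-x_*\|^2\le\E\langle\nabla f(Z_0),Z_0-x_*\rangle=d,
\]
so $e_0\le\Delta$. For the second claim, take $t=0$ by stationarity. Put $X:=Z_u-Z_0$ and $S:=\frac1N\int_0^u\nabla f(Z_v)\,dv$. Reversing the path fixes $S$ and changes the sign of $X$. Hence $S-X$ has the same law as $S+X=\sqrt{2/N}\,V_u$, and $2\|X\|_{L_2}\le\|S+X\|_{L_2}+\|S-X\|_{L_2}=2\sqrt{2du/N}$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Let $q:=u-v$ and $G:=\nabla g(u)-\nabla g(v)-\mu q$. Since $L-\mu\le L\rho$, the function $g-\frac\mu2\|\cdot\|^2$ belongs to $\mathcal S_{0,L\rho}$, and \eqref{eq:coco} gives $\|G\|^2\le L\rho\langle G,q\rangle$. The vector to be bounded is $m-\eta G$, where
\[
m:=p-\eta\mu q=\rho p-\eta\mu r=\rho q-r .
\]
Using $\eta^2\le\eta/L$ and then completing the square, we obtain
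\begin{align*}
\|m-\eta G\|^2-\|m\|^2&=-2\eta\rho\langle G,q\rangle+2\eta\langle G,r\rangle+\eta^2\|G\|^2\\
&\le-\frac\eta L\|G\|^2+2\eta\langle G,r\rangle\le\eta L\|r\|^2 ,
\end{align*}
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}

The average in \eqref{eq:p} is determined by $\mathcal H_k$ together with $w^{(k+1)}$, $Z_0$ and the bridges. These last three are jointly independent of $\mathcal G_k$, so $\bar\xi^{(k+1)}$ is still centered given them and $\mathcal H_k$. The two terms on the right of \eqref{eq:p} are therefore orthogonal in $L_2$. Conditional independence across agents gives $\E\|\bar\xi^{(k+1)}\|^2\le\sigma^2/N$.

Because $\sum_i\tilde x_i^{(k)}=0$, the cross term in $\Av\|r_{i,t}\|^2$ vanishes, and Lemma~\ref{lem:diff} gives
\[
\E\Av\|r_{i,t}\|^2\le\varepsilon_k^2,\qquad\varepsilon_k:=\sqrt{a_k^2+\eta d/N}.
\]
Apply to \eqref{eq:p} Jensen's inequality for $\Av$, then Lemma~\ref{lem:step} with \eqref{eq:r}, and then Minkowski's inequality. This yields
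\[
e_{k+1}^2\le(\rho e_k+\eta\mu\varepsilon_k)^2+n_k,\qquad n_k:=\eta L\varepsilon_k^2+\eta^2\sigma^2/N .
\]
Define $h_k\ge0$ by $h_0=0$ and $h_{k+1}^2=\rho h_k^2+\eta\mu\varepsilon_k^2+n_k$. We claim that $e_k\le\rho^k\Delta+h_k$. This holds for $k=0$ by Lemma~\ref{lem:diff}. If it holds for $k$, then the triangle inequality in $\R^2$ and convexity of the square, with weights $\rho+\eta\mu=1$, give
\[
e_{k+1}\le\rho^{k+1}\Delta+\big((\rho h_k+\eta\mu\varepsilon_k)^2+n_k\big)^{1/2}\le\rho^{k+1}\Delta+h_{k+1}.
\]
Finally, since $\mu\le L$,
\[
h_k^2\le\sum_{j<k}\rho^{k-1-j}\Big(2\eta La_j^2+\frac{\eta^2(2Ld+\sigma^2)}N\Big)\le s^2+2\eta L\sum_{j<k}\rho^{k-1-j}a_j^2 ,
\]
and \eqref{eq:e} follows. \qed

\subsection{Proof of Lemma~\ref{lem:cons}}

For $0\le j\le k$, let $\Phi_{k,j}:=(W^{(k-1)}\cdots W^{(j)}-J)\otimes I_d$, where an empty product is $I_N$. Nonnegative doubly stochastic matrices $W,W'$ satisfy $\|W-J\|\le1$ and $WW'-J=(W-J)(W'-J)$. Splitting the product into blocks of length $B$ and a remainder gives $\|\Phi_{k,j}\|\le\delta^{\lfloor(k-j)/B\rfloor}$. Unrolling \eqref{eq:x} and \eqref{eq:y}, we get
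\begin{align*}
\tilde x^{(k)}&=\Phi_{k,0}\tilde x^{(0)}+\sqrt{2\eta}\sum_{j<k}\Phi_{k,j+1}w^{(j+1)}-\eta\sum_{j<k}\Phi_{k,j+1}\tilde y^{(j)},\\
\tilde y^{(k)}&=\Phi_{k,0}\tilde y^{(0)}+\sum_{j<k}\Phi_{k,j+1}\big(g^{(j+1)}-g^{(j)}\big).
\end{align*}
The vectors $w^{(j+1)}$ are independent and centered with $|w^{(j+1)}|^2=d$, so the Gaussian term has per-agent norm at most $\sqrt{2\eta d\tau_2}$. For the other terms, use the triangle inequality with $\sum_{j<k}\|\Phi_{k,j+1}\|\le\tau_1$ and $|g^{(j+1)}-g^{(j)}|\le L|x^{(j+1)}-x^{(j)}|+2\sigma$. This gives \eqref{eq:a} and \eqref{eq:b}. \qed

\end{document}
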